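\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dkl}{d_{\mathrm{KL}}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Spectral Threshold for Learning Hidden Markov Processes\\ with Unboundedly Many States}
\author{Claude}
\date{Autonomous unpublished manuscript}

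\begin{document}
\maketitle

\begin{abstract}
Consider a stationary reversible Markov chain on an arbitrary state space, observed through an unknown channel with $m$ outputs. Suppose that at most $k$ of its eigenvalues exceed $\lambda$ in absolute value. For every fixed $m$ and $\lambda<1/\sqrt m$, we learn the law of $T$ consecutive observations to total variation distance $\eps$ in time $\poly(k,T,1/\eps)$. The bound does not involve the number of states, which may be infinite, nor any mixing time or condition number. The threshold is tight up to a factor of $2+o(1)$: for $\lambda=(2+o(1))/\sqrt m$, every learner needs $2^{\Omega(T)}$ observations, already when $k=1$.

The upper bound comes from a general algorithm for sequence distributions whose posteriors lie near a $D$-dimensional subspace. Its running time is polynomial in $D$, but the distance from the subspace that it tolerates is independent of $D$.

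We give two further applications. The first is polynomial-time density estimation for $k$-mixtures of spherical Gaussians in $\R^d$ whose component labels are driven by a hidden reversible process, with no separation assumption. The second is polynomial-time prediction for any finite reversible hidden Markov model from a single trajectory, with no mixing assumption.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Which feature of a latent variable model determines the cost of learning it? The usual answer is the number $k$ of values of the hidden variable. Diakonikolas and Kane~\cite{DK20} showed that spherical Gaussian mixtures, positive sums of ReLUs and mixtures of linear regressions can be learned in time quasi-polynomial in $k$, even when their parameters cannot be recovered. They suggested that polynomial time should be possible for Gaussian mixtures. Following the implicit moment methods of~\cite{LL22,DK25}, polynomial-time algorithms are now known for all three models~\cite{TH26,DDWZ26,Zhe26,MLR26}.

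For time series, counting hidden values is often the wrong approach. The hidden variable may be the configuration of a molecule, which moves through a continuous space of very high dimension and is never resampled from scratch. What is small in such a system is the number of \emph{slow modes}, that is, of large eigenvalues of the transition operator. In addition, a system in thermal equilibrium is naturally modeled by a \emph{reversible} chain. In molecular kinetics one typically treats the remaining eigenvalues as zero and fits a small hidden Markov model (HMM)~\cite{NWPP13}.

There are two obstacles to turning this practice into a theorem. The first is computational: even small HMMs can encode noisy parities~\cite{KMR94,MR06}. The second is statistical. The neglected eigenvalues are not zero, there may be infinitely many of them, and conditioning on the observations can amplify them.

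We show that reversibility removes the first obstacle, and that the second appears when the neglected eigenvalues reach order $1/\sqrt m$, where $m$ is the size of the observation alphabet. Below that level, the number of slow modes controls both the sample complexity and the running time.

\subsection{Overview of the Approach}

The algorithms of~\cite{DK20} begin with the positive semidefinite form $f\mapsto\sum_i w_if(\mu_i)^2$, which can be estimated from samples and tells us whether a polynomial $f$ is small on the hidden parameters. Reversible processes carry an analogous form. Given the present state, the past and the time-reversed future are independent and identically distributed. So for bounded functions $f,f'$, which we call \emph{tests},
\[
\E\big[f(X_1,\dots,X_t)\,f'(X_{2t+1},\dots,X_{t+2})\big]=\langle a_f,a_{f'}\rangle,
\qquad a_f(s)=\E[f(X_1,\dots,X_t)\mid S_{t+1}=s].
\]
In statistical mechanics this property is called reflection positivity~\cite{FILS78}. It gives us the geometry of any short list of the hidden vectors $a_f$. By regression, we then learn the Bayesian update maps on the ellipsoid that these vectors generate.

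Two difficulties remain. Useful tests may depend on all $t$ letters, so they cannot be found by enumeration. Also, composing $T$ approximate update maps can amplify errors exponentially.

One least-squares problem resolves both. Given a word, we look for a whole sequence of unnormalized posteriors that stay inside a dilate of the known ellipsoids and nearly obey the estimated updates. If the optimal value is usually small, then the solution predicts well, because its errors propagate through the \emph{true} update maps, which are stable. If the value is often large, then the least-squares residual yields a new test whose vector lies outside the known ellipsoid.

The hidden space is infinite-dimensional, so neither step may lose a factor of its dimension. Nor can we simply truncate it. Truncation error $\eta$ costs dimension $D\approx\eta^{-\alpha}$, where $\alpha$ tends to infinity at the threshold. An algorithm that needs $\eta\le1/\poly(D)$ is then useless. We avoid this by using the trace norm, both to extract the new test and to bound the number of rounds.

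\subsection{Main Result: Learning with a Dimension-Free Error Tolerance}

Let $\beta(w)$ be the probability of the prefix $w$, viewed as a function of the hidden state that follows it.

\begin{theorem}[informal]\label{thm:main-inf}
Let $p$ be a distribution on $[m]^T$ whose update maps amplify errors by at most $K$ in total. Suppose that for each $t$ there is a $D$-dimensional subspace $V_t$ with
\[
\sum_{w\in[m]^t}\dist(\beta(w),V_t)\le \eps^2/\poly(m,T,K).
\]
Given estimates of the means of tests and of the inner products $\langle a_f,a_{f'}\rangle$, one can learn $p$ to total variation distance $\eps$ in time $\poly(m,T,K,D,1/\eps)$.
\end{theorem}

\noindent The formal statement is Theorem~\ref{thm:main}.

\paragraph{Discussion.}
Growing a list of tests until a hypothesis becomes consistent goes back to Angluin~\cite{Ang87}. Kakade, Krishnamurthy, Mahajan and Zhang~\cite{KKMZ23} and Liu and Moitra~\cite{LM25} learn low-rank sequence distributions from conditional queries. The closest technique to ours is that of Golowich, Liu and Shetty~\cite{GLS25}, who learn models of low logit rank from logit queries. The ideas of solving for all intermediate states at once, and of bounding the number of rounds by an elliptical potential, appear in their work. Their guarantee needs an approximation error that is inverse polynomial in the rank. Our algorithm makes no queries to the model, obtains its tests from a dual certificate, and tolerates an error independent of $D$.

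\subsection{Applications: Learning Hidden Markov Processes}

For a reversible transition operator $P$, let $\rank_\lambda(P)$ be the dimension of its spectral subspace for $\{z:|z|>\lambda\}$. This is the two-sided version of the threshold rank from spectral graph algorithms~\cite{ABS15}.

\subsubsection{Reversible Processes with Few Slow Modes}

\paragraph{Prior Work.}
Polynomial-time algorithms for HMMs from ordinary samples were given in~\cite{MR06,HKZ12} for well-conditioned transition and emission matrices. The works~\cite{SKLV17,BCPV19} allow more states than letters, under structural or smoothness assumptions. All of these bounds grow with the number of states.

\begin{theorem}[Learning Below the Threshold]\label{thm:upper-inf}
Fix $m\ge2$ and $\lambda<1/\sqrt m$. Let a stationary reversible chain with $\rank_\lambda(P)\le k$, on any state space, be observed through any channel with $m$ outputs. From independent trajectories of length $2T+1$, the law of $T$ consecutive observations can be learned to total variation distance $\eps$ with $\poly(k,T,1/\eps)$ samples and time. If $\lambda\le1/m$, the bound is $\poly(k,m,T,1/\eps)$ with an absolute exponent.
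\end{theorem}

\noindent Theorem~\ref{thm:upper} gives the exponent, and a larger threshold for noisy channels. As an example, take the Langevin diffusion of any $k$-mixture of identity-covariance Gaussians in $\R^d$, observed once every $\log m$ time units. It is learnable in time $\poly(k,m,T,1/\eps)$, whatever the value of $d$ (Corollary~\ref{cor:langevin}).

\begin{theorem}[Impossibility Above the Threshold]\label{thm:lower}
For every $\gamma>0$ there are $m_0,c>0$ such that the following holds for all $m\ge m_0$ and all sufficiently large $T$. Consider the stationary reversible processes over $[m]$ with $\rank_\lambda(P)=1$ for $\lambda=(2+\gamma)/\sqrt m$. Suppose that an algorithm learns the law of $T$ observations of every such process to total variation distance $1/4$ with probability $2/3$. Then it must read trajectories of total length at least $2^{cT}$.
\end{theorem}

\subsubsection{Gaussian Mixtures with Dependent Labels}

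\paragraph{Prior Work.}
For independent samples from a $k$-mixture of identity-covariance Gaussians, density estimation takes quasi-polynomial time by~\cite{DK20}. It takes polynomial time when the means lie in a ball of radius $O(\sqrt{\log k})$ by~\cite{DK25}, and in general by~\cite{TH26}. With dependent labels, a trajectory of length $T$ is a mixture of $k^T$ Gaussians, so these results give only exponential bounds.

\begin{theorem}[Gaussian Emissions]\label{thm:gauss}
Let $k\ge2$, and let $(S_t)$ be a stationary reversible chain on any state space with $\rank_{1/k}(P)\le k$. Given the chain, let $X_t\sim N(\mu(S_t),I_d)$ independently, where the measurable map $\mu$ takes at most $k$ values. There is an algorithm that uses $\poly(k,d,T,1/\eps)$ time and independent trajectories of length $2T+1$, and with probability $9/10$ outputs a sampler within total variation distance $\eps$ of the law of $(X_1,\dots,X_T)$.
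\end{theorem}

\noindent No separation, norm bound or minimum weight is assumed. Independent labels are the case where $P$ has rank one. Every stationary reversible $k$-state HMM with identity-covariance Gaussian emissions is also covered.

\subsubsection{Prediction from a Single Trajectory}

\paragraph{Prior Work.}
A general $k$-state HMM can be predicted to average error $\eps$ from $m^{O(\log(k)/\eps)}$ observations. Under a hardness assumption for random CSPs, efficient algorithms need that many~\cite{SKLV18}; see also~\cite{HJW24}. For reversible chains the exponent becomes constant.

\begin{theorem}[Prediction]\label{thm:predict}
There is a randomized online predictor, taking $\poly(k,m,1/\eps)$ time per symbol, with the following guarantee. For every reversible $k$-state HMM over $[m]$, every initial state, and every $n\ge\poly(k,m,1/\eps)$, its predictions $\wh p_i$ satisfy
\[
\frac1n\sum_{i=1}^n\E\,\dkl\big(\pr[X_i=\cdot\mid X_{<i}]\,\big\|\,\wh p_i\big)\le\eps .
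\]
\end{theorem}

All our learners are improper, and we have not tried to optimize the polynomials. We leave open the exact constant in the threshold, and whether Theorem~\ref{thm:predict} extends to infinite state spaces.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:strategy} connects it to latent variable models. Sections~\ref{sec:rev}, \ref{sec:gauss} and~\ref{sec:predict} treat the three applications in turn.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
For a distribution $p$ on $[m]^T$ and a word $w$ of length $t\le T$, we write $p(w)$ for the probability of the prefix $w$. The prefix of $w$ of length $u$ is $w_{\le u}$. We write $\|\cdot\|$ for Hilbert and operator norms, and $\|\cdot\|_{\tr}$ for the sum of the singular values. Logarithms are natural. Running times count real arithmetic operations, and a spectral decomposition of an $n\times n$ matrix is charged $\poly(n)$.

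A \emph{test at level $t$} is a function $f:[m]^t\to[-1,1]$. It is presented as an efficient randomized procedure with outputs in $[-1,1]$ and mean $f(w)$ on input $w$. For tests $f,e$ on consecutive segments, $f\cdot e$ is their product. A letter $x$ also denotes its own indicator test.

\subsection{Tools from Linear Algebra}

We use two standard facts. First, $|\tr(EX)|\le\|E\|\,\|X\|_{\tr}$. Second, by Mirsky's theorem, the singular values of $X$ after the $D$ largest sum to at most $\|X-X'\|_{\tr}$ for any $X'$ of rank at most $D$.

\begin{fact}\label{fact:coord}
Let $M:\R^n\to H$ be linear, with $\dim H\ge n$. Let $\widetilde G$ be symmetric and entrywise within $\tau$ of $G=M^*M$. Then there is an isometry $U:\R^n\to H$ with $\|U(\widetilde G+n\tau I)^{1/2}-M\|\le\sqrt{2n\tau}$.
\end{fact}
\begin{proof}
Write $M=UG^{1/2}$ by polar decomposition. We have $G\preceq\widetilde G+n\tau I\preceq G+2n\tau I$. Since the square root is operator monotone, $0\preceq(\widetilde G+n\tau I)^{1/2}-G^{1/2}\preceq\sqrt{2n\tau}\,I$.
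\end{proof}

\begin{fact}\label{fact:ridge}
Suppose that $\|\wh M-M\|\le\delta$ and $\|\wh Y-AM\|\le\delta$. Put $\Lambda=\delta^2I+\wh M\wh M^*$ and $\wh A=\wh Y\wh M^*\Lambda^{-1}$. Then
\[
\|(\wh A-A)\Lambda^{1/2}\|\le(1+2\|A\|)\delta
\qquad\text{and}\qquad
\delta^2I+MM^*\preceq3\Lambda .
\]
\end{fact}
\begin{proof}
We have $(\wh A-A)\Lambda^{1/2}=(\wh Y-A\wh M)\wh M^*\Lambda^{-1/2}-\delta^2A\Lambda^{-1/2}$, where $\|\wh M^*\Lambda^{-1/2}\|\le1$ and $\|\Lambda^{-1/2}\|\le1/\delta$. The second claim follows from $\|M^*v\|^2\le2\|\wh M^*v\|^2+2\delta^2\|v\|^2$.
\end{proof}

\section{Main Algorithmic Result}\label{sec:main}

Let $H_0=\R$ and $H_1,\dots,H_T$ be real Hilbert spaces. For $x\in[m]$, let $A_{t,x}:H_{t-1}\to H_t$ be bounded linear maps. For a word $h=x_{u+1}\cdots x_t$ in positions $u+1,\dots,t$, put $A_h=A_{t,x_t}\cdots A_{u+1,x_{u+1}}$. For a prefix $w$ put $\beta(w)=A_w1$, and for a test $f$ put $a_f=\sum_wf(w)\beta(w)$. Thus $a_{f\cdot x}=A_{t+1,x}a_f$ for a test $f$ at level $t$.

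\begin{definition}\label{def:real}
Let $K\ge1$. These data form a \emph{$K$-stable realization} of a distribution $p$ on $[m]^T$ if, for all $0\le u\le t\le T$:
\begin{itemize}
\item[(S1)] there is $\ell_t\in H_t$ with $\|\ell_t\|\le K$ and $p(w)=\langle\ell_t,\beta(w)\rangle$ for all $w\in[m]^t$;
\item[(S2)] $\sum_{w\in[m]^t}\|\beta(w)\|\le K$;
\item[(S3)] $\sum_h\|A_h^*v\|\le K\|v\|$ for all $v\in H_t$, where $h$ ranges over the words in positions $u+1,\dots,t$.
\end{itemize}
The realization has \emph{width $(D,\eta)$} if each $H_t$ has a subspace $V_t$ of dimension at most $D$ with $\sum_{w\in[m]^t}\dist(\beta(w),V_t)\le\eta$. A \emph{Gram oracle with tolerance $\tau$} takes tests $f,f'$ at a common level, and returns $\langle a_f,a_{f'}\rangle$ and $\E_p[f]$ with arbitrary errors of size at most $\tau$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\eps,\nu\in(0,1)$. Suppose that $p$ has a $K$-stable realization of width $(D,\eta)$, where
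\[
\eta=\frac{\eps^2}{2000\,m^2T^4K^5}.
\]
There is an algorithm that is given $m,T,K,D,\eps,\nu$ and a Gram oracle with tolerance $1/\poly(m,T,K,D,1/\eps)$, and runs in time $\poly(m,T,K,D,1/\eps,\log(1/\nu))$. With probability $1-\nu$ it outputs a distribution $q$ with $\dtv(p,q)\le\eps$. The prefix probabilities of $q$ are computable in polynomial time.

Suppose moreover that $\dim H_t\le D$ for all $t$. Then for each $t\ge1$ the algorithm also outputs a list $F_t$ of $O(TD\log(mTKD/\eps))$ tests with the following property. There are a set $G_t\subseteq[m]^t$ with $p(G_t)\ge1-2\eps$ and vectors $c(w)\in\R^{F_t}$ such that
\begin{equation}\label{eq:span}
\sum_{w\in G_t}\|c(w)\|\le22mTD,
\qquad
\sum_{w\in G_t}\Big\|\beta(w)-\sum_{f\in F_t}c_f(w)a_f\Big\|\le D\eps .
\end{equation}
\end{theorem}

Throughout the proof we use the parameters
\[
\delta=\eta/D,\qquad \theta=3K^2\delta,\qquad L=20mTD+2,\qquad B=2TL/\eps .
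\]
Since $\delta L\le22mT\eta$, the dimension $D$ cancels in the products that govern the error:
\begin{equation}\label{eq:params}
4\theta BmT^2K^3\le\eps/2,\qquad 2\delta L\le\eps/4 .
\end{equation}
In order to apply Fact~\ref{fact:coord}, we add to each $H_t$ with $t\ge1$ an infinite-dimensional orthogonal summand on which the maps $A_{t+1,x}$ vanish. This preserves Definition~\ref{def:real}.

The algorithm maintains lists $F_0,\dots,F_T$ of tests. The list $F_0$ always consists of the constant $1$, and the others start empty. Each round builds a hypothesis from the current lists, and then either stops or adds one test to each of $F_1,\dots,F_T$.

\subsection{The Hypothesis Defined by the Current Tests}

\paragraph{Estimating the maps.}
Let $M_t$ be the matrix with columns $a_f$, $f\in F_t$. Let $Y_{t,x}=A_{t+1,x}M_t$ be the matrix with columns $a_{f\cdot x}$. For each $t\ge1$, query all inner products among the columns of $M_t,Y_{t-1,1},\dots,Y_{t-1,m}$, and apply Fact~\ref{fact:coord}. This gives explicit matrices $\wh M_t$ and $\wh Y_{t-1,x}$ whose columns lie in some $\R^n$. We identify this $\R^n$ with its image $H_t^0\subseteq H_t$ under the isometry, which the algorithm never needs to know. For a small enough tolerance, each estimate has error at most $\delta$ in operator norm. At level $0$ we take $H_0^0=\R$ and $\wh M_0=1$.

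Let $b_{t,x}$ be the functional $v\mapsto\langle\ell_{t+1},A_{t+1,x}v\rangle$, so that $b_{t,x}\beta(w)=p(wx)$. The row vector $b_{t,x}M_t$ has entries $\E_p[f\cdot x]$, so the oracle gives an estimate $\wh y_{t,x}$ of it within $\delta$. Define
\[
\Lambda_t=\delta^2I+\wh M_t\wh M_t^*,\qquad
\wh A_{t+1,x}=\wh Y_{t,x}\wh M_t^*\Lambda_t^{-1},\qquad
\wh b_{t,x}=\wh y_{t,x}\wh M_t^*\Lambda_t^{-1}.
\]
We have $\|A_{t+1,x}\|\le K$ and $\|b_{t,x}\|\le K^2$. Hence Fact~\ref{fact:ridge} gives
\begin{equation}\label{eq:reg}
\|(\wh A_{t+1,x}-A_{t+1,x})\Lambda_t^{1/2}\|\le\theta,
\qquad
\|(\wh b_{t,x}-b_{t,x})\Lambda_t^{1/2}\|\le\theta .
\end{equation}

\paragraph{The least-squares filter.}
We define $q(w)>0$ by induction on the length of $w$, starting from $q(\emptyset)=1$. Let $w=x_1\cdots x_t$. For $z=(z_0,\dots,z_t)$ with $z_u\in H_u$, let
\[
R_w(z)=\left(\Big(\frac{\Lambda_u^{-1/2}z_u}{q(w_{\le u})}\Big)_{0\le u\le t},\
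\Big(\frac{z_{u+1}-\wh A_{u+1,x_{u+1}}z_u}{\theta\, q(w_{\le u})}\Big)_{0\le u<t}\right),
\]
a vector in an orthogonal direct sum. Let $J(w)$ be the minimum of $\|R_w(z)\|$ subject to $z_0=1$, and let $z(w)$ be the last block of the unique minimizer. If $t<T$, set
\[
\widetilde p(wx)=\max\{\wh b_{t,x}z(w),0\}+\theta q(w),
\qquad
q(wx)=q(w)\,\frac{\widetilde p(wx)}{\sum_y\widetilde p(wy)} .
\]

The operator $\Lambda_u$ preserves $H_u^0$ and its orthogonal complement. The map $\wh A_{u+1,x}$ takes values in $H_{u+1}^0$ and vanishes on the complement of $H^0_u$. So the minimizer has $z_u\in H_u^0$ for all $u$, and it can be found by solving an explicit linear system. Note also that $0<J(w)\le J(wx)$.

Below, $W\sim q$ is a word of length $T$, and $G_t=\{w\in[m]^t:J(w)\le B\}$.

\subsection{A Small Residual Implies Accuracy}

\begin{lemma}\label{lem:sound}
For every $t$ and every $v\in H_t$,
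\begin{equation}\label{eq:sound}
\sum_{w\in G_t}|\langle v,z(w)-\beta(w)\rangle|\le2\theta BmTK\|v\| .
\end{equation}
If $\E\min\{J(W),B\}\le L$, then $q(G_t)\ge1-\eps/(2T)$ for all $t$, and $\dtv(p,q)\le\eps$.
\end{lemma}
\begin{proof}
Fix $w\in G_t$, with minimizer $(z_u)$. Let $r_u=z_{u+1}-A_{u+1,x_{u+1}}z_u$. By~\eqref{eq:reg},
\[
\|r_u\|\le\|z_{u+1}-\wh A_{u+1,x_{u+1}}z_u\|+\theta\|\Lambda_u^{-1/2}z_u\|\le2\theta B\,q(w_{\le u}).
\]
Telescoping gives $z(w)-\beta(w)=\sum_{u<t}A_{h_u}r_u$, where $h_u=x_{u+2}\cdots x_t$. Therefore
\[
|\langle v,z(w)-\beta(w)\rangle|\le2\theta B\sum_{u<t}q(w_{\le u})\,\|A_{h_u}^*v\| .
\]
For each $u$, sum separately over $w_{\le u}$, $x_{u+1}$ and $h_u$. By (S3) this gives~\eqref{eq:sound}.

Next, for $t<T$ and $w\in G_t$, the second bound in~\eqref{eq:reg} gives
\[
|\widetilde p(wx)-p(wx)|\le2\theta Bq(w)+|\langle A_{t+1,x}^*\ell_{t+1},z(w)-\beta(w)\rangle| .
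\]
Since $\sum_x\|A_{t+1,x}^*\ell_{t+1}\|\le K^2$, we get from~\eqref{eq:sound} that
\begin{equation}\label{eq:next}
\sum_{w\in G_t}\sum_x|\widetilde p(wx)-p(wx)|\le4\theta BmTK^3 .
\end{equation}
Let $d_t=\sum_{w\in[m]^t}|p(w)-q(w)|$. By the triangle inequality,
\[
d_{t+1}\le d_t+\sum_{w\in[m]^t}\min\{p(w),q(w)\}\,\|p(\cdot\mid w)-q(\cdot\mid w)\|_1 .
\]
A term with $w\in G_t$ is at most $2\sum_x|\widetilde p(wx)-p(wx)|$, because rescaling $\widetilde p(w\,\cdot)$ to have total mass $p(w)$ at most doubles its error. Any other term is at most $2q(w)$. Under the hypothesis, Markov's inequality and the monotonicity of $J$ give $1-q(G_t)\le L/B=\eps/(2T)$. Summing over $t$ and using~\eqref{eq:next} and~\eqref{eq:params}, we obtain $d_T/2\le4\theta BmT^2K^3+\eps/2\le\eps$.
\end{proof}

\subsection{A Large Residual Yields a New Test}

Let $z^*$ be the minimizer for $W$. Write the unit vector $R_W(z^*)/J(W)$ in blocks as $((\xi_u)_{u\le T},(\zeta_u)_{u<T})$. Here $\xi_u\in H_u^0$ and $\zeta_u\in H_{u+1}^0$ are explicit. For $w\in[m]^u$ define
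\[
\varphi_u(w)=\E\big[\,(\xi_u,\ \zeta_u\one\{W_{u+1}=1\},\dots,\zeta_u\one\{W_{u+1}=m\})\ \big|\ W_{\le u}=w\big],
\]
omitting the $\zeta$ blocks when $u=T$.

The random vector inside the expectation has norm at most $1$, and we can sample it by extending $w$ according to $q$. So for every unit vector $y$, the function $w\mapsto\langle y,\varphi_u(w)\rangle$ is a test. Its hidden vector is $\Xi_uy$, where
\[
\Xi_u=\sum_{w\in[m]^u}\beta(w)\varphi_u(w)^* .
\]
Running this test uses only the matrices of the current round. It does not call earlier tests.

\begin{lemma}\label{lem:progress}
If $\E J(W)>20mTD$, then $\|\Lambda_u^{-1/2}\Xi_u\|>4$ for some $u\ge1$.
\end{lemma}
\begin{proof}
The true sequence $\bar z=(\beta(W_{\le u}))_u$ satisfies $\bar z_0=1$. By optimality, $R_W(\bar z)-R_W(z^*)$ is orthogonal to $R_W(z^*)$. Hence $J(W)$ equals the inner product of $R_W(\bar z)$ with the unit residual. Put $E_{u,x}=(A_{u+1,x}-\wh A_{u+1,x})\Lambda_u^{1/2}/\theta$, which has norm at most $1$ by~\eqref{eq:reg}. Then
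\[
J(W)=\sum_{u\le T}\frac{\langle\xi_u,\Lambda_u^{-1/2}\beta(W_{\le u})\rangle}{q(W_{\le u})}
+\sum_{u<T}\frac{\langle\zeta_u,E_{u,W_{u+1}}\Lambda_u^{-1/2}\beta(W_{\le u})\rangle}{q(W_{\le u})}.
\]
Taking expectations under $q$ cancels the denominators exactly. Let $E_u$ be the stacked operator $(I,E_{u,1},\dots,E_{u,m})$, or just $I$ when $u=T$, followed by the orthogonal projection onto the coordinate space of $\varphi_u$. We obtain
\[
\E J(W)=\sum_u\sum_{w\in[m]^u}\langle\varphi_u(w),E_u\Lambda_u^{-1/2}\beta(w)\rangle
=\sum_u\tr(E_u\Lambda_u^{-1/2}\Xi_u)
\le\sqrt{m+1}\sum_u\|\Lambda_u^{-1/2}\Xi_u\|_{\tr}.
\]
Replacing each $\beta(w)$ by its projection onto $V_u$ changes $\Xi_u$ by at most $\eta$ in trace norm, and leaves an operator of rank at most $D$. Since $\|\Lambda_u^{-1/2}\|\le1/\delta$, Mirsky's theorem gives
\[
\|\Lambda_u^{-1/2}\Xi_u\|_{\tr}\le D\|\Lambda_u^{-1/2}\Xi_u\|+\eta/\delta=D\big(\|\Lambda_u^{-1/2}\Xi_u\|+1\big).
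\]
At level $0$ this operator norm is at most $1$. If it were at most $4$ at every level, we would have $\E J(W)\le5D(T+1)\sqrt{m+1}\le20mTD$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Each round proceeds as follows.
\begin{enumerate}
\item Build $q$ from the current lists.
\item By sampling from $q$, estimate $\E\min\{J(W),B\}$ to within $1$. If the estimate is at most $L-1$, output $q$ and the lists.
\item Otherwise, for each $u\ge1$, compute a symmetric estimate of $\Gamma_u=\Xi_u^*(\delta^2I+M_uM_u^*)^{-1}\Xi_u$ within $1$ in operator norm. Let $y_u$ be a top unit eigenvector of the estimate, and add the test $\langle y_u,\varphi_u(\cdot)\rangle$ to $F_u$.
\end{enumerate}
To implement Step 3 we use the identity
\[
\Gamma_u=\delta^{-2}\big(\Xi_u^*\Xi_u-\Xi_u^*M_u(\delta^2I+M_u^*M_u)^{-1}M_u^*\Xi_u\big).
\]
The entries of $\Xi_u^*\Xi_u$, $\Xi_u^*M_u$ and $M_u^*M_u$ are Gram queries, of size at most $K^2$. The inverse has norm at most $\delta^{-2}$. So a tolerance that is inverse polynomial in $m,K,1/\delta$ and the list sizes is enough.

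Assume that all estimates in Step 2 are accurate. If the algorithm stops, then $\dtv(p,q)\le\eps$ by Lemma~\ref{lem:sound}.

\paragraph{The number of rounds.}
Let $\Phi=\sum_{u=1}^T\log\det(I+\delta^{-2}M_u^*M_u)$, which is initially zero. Adding the new test at level $u$ increases $\Phi$ by $\log(1+y_u^*\Gamma_uy_u)\ge0$.

In a round that does not stop, $\E J(W)>L-2=20mTD$. By Lemma~\ref{lem:progress} and Fact~\ref{fact:ridge}, some $\Gamma_u$ has norm more than $16/3$. For that $u$ we have $y_u^*\Gamma_uy_u\ge3$. Thus $\Phi\ge r$ after $r$ such rounds.

At that point $M_u=\sum_w\beta(w)\,(f(w))_{f\in F_u}$, so $\|M_u\|_{\tr}\le K\sqrt r$ by (S2). Applying $\log(1+s^2)\le s$ to the singular values of $M_u/\delta$ gives $\Phi\le TK\sqrt r/\delta$. Hence $r\le(TK/\delta)^2$, and we abort if this bound is exceeded. The list sizes, the inverse tolerance and the running time are therefore polynomial. By Hoeffding's inequality, polynomially many samples make all estimates in Step 2 accurate with probability $1-\nu$.

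\paragraph{The finite-dimensional case.}
If the original spaces have dimension at most $D$, then $M_u$ has rank at most $D$. So $r\le\Phi\le TD\log(1+rK^2/\delta^2)$, which gives the stated list size.

For $w\in G_t$, put $c(w)=\wh M_t^*\Lambda_t^{-1}z(w)$. Then $\|c(w)\|\le\|\Lambda_t^{-1/2}z(w)\|\le q(w)J(w)$. Since $z(w)-\wh M_tc(w)=\delta^2\Lambda_t^{-1}z(w)$, we also have $\|z(w)-M_tc(w)\|\le2\delta q(w)J(w)$. At termination, $\sum_{w\in G_t}q(w)J(w)\le L\le22mTD$, which is the first bound in~\eqref{eq:span}. By~\eqref{eq:sound} and~\eqref{eq:params}, every unit vector $v$ satisfies
\[
\sum_{w\in G_t}|\langle v,\beta(w)-M_tc(w)\rangle|\le2\theta BmTK+2\delta L\le\eps .
\]
Summing over an orthonormal basis of the original $H_t$ gives the second bound. Finally, $p(G_t)\ge q(G_t)-\eps\ge1-2\eps$. \qed

\section{General Strategy for the Applications}\label{sec:strategy}

A \emph{latent chain} for $X=(X_1,\dots,X_T)$ is a sequence of random variables $Z_0,\dots,Z_T$, with $Z_0$ constant, such that $(X_{\le t},Z_{\le t})$ and $(X_{>t},Z_{>t})$ are independent given $Z_t$. It defines spaces $H_t=L^2(Z_t)$ and maps
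\[
A_{t,x}v=\E[v(Z_{t-1})\one\{X_t=x\}\mid Z_t].
\]
By conditional independence, $A_hv=\E[v(Z_u)\one\{X_{u+1}\cdots X_t=h\}\mid Z_t]$. In particular $a_f=\E[f(X_{\le t})\mid Z_t]$, and (S1) holds with $\ell_t=1$. For $v\in H_u$ and $v'\in H_t$,
\begin{equation}\label{eq:cs}
\sum_h|\langle v',A_hv\rangle|\le\E\,|v'(Z_t)v(Z_u)|\le\|v'\|\,\|v\| .
\end{equation}
Summing~\eqref{eq:cs} over an orthonormal basis gives the following.

\begin{lemma}\label{lem:finite}
If $\Pi$ is an orthogonal projection of rank at most $k$, then $\sum_h\|\Pi A_hv\|\le k\|v\|$. If every $Z_t$ takes at most $k$ values, then the realization is $k$-stable and has width $(k,0)$.
\end{lemma}

A \emph{fork} at level $t$ is a pair $(Y,Y')$ of copies of $X_{\le t}$ that are conditionally independent given a common $Z_t$. It satisfies $\E[f(Y)f'(Y')]=\langle a_f,a_{f'}\rangle$. So $O(\tau^{-2}\log(1/\nu))$ fresh forks answer a Gram query within $\tau$ with probability $1-\nu$, when the two tests are run with independent coins.

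Each application thus has three steps: choose a realization, bound its stability and width, and simulate its Gram oracle from the available data.

\section{Reversible Processes with Few Slow Modes}\label{sec:rev}

\subsection{Setup}

Let $(S_t)$ be a stationary Markov chain on a standard Borel space, with stationary law $\pi$. We assume that its transition operator $P$ is self-adjoint on $L^2(\pi)$. Given the chain, the observations are independent, with $\pr[X_t=x\mid S_t=s]=O_x(s)$. We also write $O_x$ for the operator of multiplication by this function.

Let $\chi\le m$ be any number such that, for some positive distribution $\rho$ on $[m]$,
\[
\sum_xO_x(s)^2/\rho(x)\le\chi\qquad\text{for all }s .
\]
The value $\chi=m$ is always valid, and $\chi$ can be taken close to $1$ for a very noisy channel. By Cauchy--Schwarz,
\begin{equation}\label{eq:chi}
\sum_x\|O_xv\|\le\Big(\sum_x\|O_xv\|^2/\rho(x)\Big)^{1/2}\le\sqrt\chi\,\|v\| .
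\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that $m\ge2$, $\rank_\lambda(P)\le k$ and $\lambda\sqrt\chi\le g$, where $0<g<1$. There is an algorithm that, given $k,g,\eps$ and independent trajectories of length $2T+1$, uses
\[
\Big(\frac{kmT}{\eps(1-g)}\Big)^{O\left(1+\frac{\log m}{\log(1/g)}\right)}
\]
samples and time. With probability $9/10$, it outputs a distribution within total variation distance $\eps$ of the law of $(X_1,\dots,X_T)$, with an evaluator and a sampler that obey the same time bound.
\end{theorem}

Theorem~\ref{thm:upper-inf} is the case $\chi=m$.

\subsection{Stability and Width}

Take $Z_t=S_{t+1}$ for $t\ge1$. By reversibility, $H_t=L^2(\pi)$ and $A_{t,x}=A_x:=PO_x$, where we identify $H_0$ with the constant functions.

\begin{lemma}\label{lem:width}
Suppose that the functions $O_x$ span a space of dimension at most $r$, where $r\ge2$. Then this realization is $K$-stable for $K=2k\sqrt\chi/(1-g)$. For every $j\ge1$ it has width $\big(kr^j,\ kg^j/(1-g)\big)$.
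\end{lemma}
\begin{proof}
Let $\Pi$ be the spectral projection of $P$ for $\{z:|z|>\lambda\}$. It has rank at most $k$, and $\Pi1=1$ because $\lambda<1$. Let $C_x=(I-\Pi)A_x$, and define $C_h$ as the corresponding product. Since $\|(I-\Pi)P\|\le\lambda$, inequality~\eqref{eq:chi} gives $\sum_x\|C_xv\|\le g\|v\|$. Hence
\[
\sum_{h\in[m]^n}\|C_hv\|\le g^n\|v\| .
\]
Applying $A_x=\Pi A_x+C_x$ repeatedly, starting from the last letter, we get for $h\in[m]^n$ that
\begin{equation}\label{eq:decomp}
A_hv=C_hv+\sum_{i=1}^nC_{h_{>i}}\,\Pi A_{h_{\le i}}v .
\end{equation}
By Lemma~\ref{lem:finite}, the norm of the $i$-th term, summed over $h$, is at most $kg^{n-i}\|v\|$. So $\sum_h\|A_hv\|\le2k\|v\|/(1-g)$, which gives (S2). For (S3), write
\[
A_h^*=O_{x_1}PO_{x_2}P\cdots O_{x_n}P=O_{x_1}A_{x_2}\cdots A_{x_n}P ,
\]
and combine the last bound with~\eqref{eq:chi}. When $h$ starts at position $1$, there is a further projection onto the constants, which can only decrease the norm.

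Let $V$ be the span of the vectors $C_h\phi$, where $|h|<j$ and $\phi$ is in the range of $\Pi$. The operators $C_x$ span a space of dimension at most $r$, so $\dim V\le kr^j$. Taking $v=1$ in~\eqref{eq:decomp} gives $\beta(w)=\sum_{i=0}^tC_{w_{>i}}\Pi\beta(w_{\le i})$ for $w\in[m]^t$. The terms with $t-i<j$ lie in $V$. The norms of the remaining terms, summed over $w$ and $i$, total at most $kg^j/(1-g)$.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By reversibility, $(X_1,\dots,X_t)$ and $(X_{2t+1},\dots,X_{t+2})$ form a fork at level $t$. So the data simulate the Gram oracle. Lemma~\ref{lem:width} with $r=m$ determines $K$, and hence the value of $\eta$ in Theorem~\ref{thm:main}. Neither depends on $j$. Let $j$ be the least integer with $kg^j/(1-g)\le\eta$. Then Theorem~\ref{thm:main} applies with
\[
D=km^j\le km\Big(\frac{k}{\eta(1-g)}\Big)^{\log m/\log(1/g)}.\qedhere
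\]
\end{proof}

\begin{corollary}\label{cor:langevin}
Let $\pi=\sum_{i=1}^kw_i\pi_i$ on $\R^d$, where each $\pi_i$ has a smooth positive density and Poincar\'e constant at most $C$. Observe the stationary Langevin diffusion of $\pi$ through any channel with $m\ge2$ outputs, at equal intervals of length at least $C\log m$. Then the law of $T$ observations is learnable to error $\eps$ in time $\poly(k,m,T,1/\eps)$.
\end{corollary}
\begin{proof}
We use the higher-order spectral gap of mixtures, as in~\cite{KLV25}. The functions with mean zero under every $\pi_i$ form a subspace of codimension at most $k$. On this subspace, $\int\|\nabla f\|^2d\pi\ge C^{-1}\int f^2d\pi$. By the min-max principle, the spectral subspace of the negative generator for $[0,1/C)$ has dimension at most $k$. Hence $\rank_{1/m}(P)\le k$.
\end{proof}

\subsection{Sample Complexity Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
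The hard instance is a random walk on a randomly labeled expander whose degree is slightly below $m$.

Choose $a>0$ with $2\sqrt{1+2a}\le2+\gamma$. Put $r=\lfloor m/(1+a)\rfloor$, $\lambda_0=2/\sqrt r$ and $b=1+a/2$. Since $m^{\lambda_0}\to1$, all large $m$ satisfy
\[
\lambda_0\le\min\{1/2,\ (2+\gamma)/\sqrt m\},\qquad m^{1-30\lambda_0}\ge br .
\]
Let $N$ be the least even integer that is at least $b^{T/2}$. Friedman's theorem~\cite{Fri08} states that for fixed $r\ge3$ and $\eps'>0$, with probability tending to one, all nontrivial adjacency eigenvalues of a random $r$-regular graph have absolute value at most $2\sqrt{r-1}+\eps'$. So for large $T$ we can fix an $r$-regular graph on $N$ vertices whose random walk has $\rank_{\lambda_0}(P)=1$. Label its vertices independently and uniformly from $[m]$, and let $X_t$ be the label of $S_t$.

The law $p$ is supported on at most $Nr^T$ words. Given the learner's output $q$, let
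\[
G=\{w:q(w)\ge1/(4Nr^T)\},\qquad\text{so that}\qquad|G|\le4Nr^T .
\]
The part of the support of $p$ outside $G$ has $q$-mass at most $1/4$. Thus $\dtv(p,q)\le1/4$ implies $p(G)\ge1/2$. For a successful learner, the label sequence of a fresh walk of length $T$ therefore lies in $G$ with overall probability at least $1/3$.

Suppose that the training walks have total length at most $n$. The fresh walk meets them with probability at most $nT/N$. Also, $\pr[S_i=S_{i+j}]=\tr(P^j)/N\le1/N+\lambda_0^j$. So for large $T$, the expected number of coinciding pairs in the fresh walk is at most $T^2/N+2\lambda_0T\le3\lambda_0T$. By Markov's inequality, it visits at least $(1-30\lambda_0)T$ distinct vertices with probability at least $9/10$.

Condition on all the walks, on the labels seen in training, and on the learner's coins. This fixes $G$, while the other labels remain independent and uniform. If the fresh walk avoids the training walks and visits that many distinct vertices, then its label sequence equals any given word with probability at most $(br)^{-T}$. Hence
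\[
\frac13\le\frac{nT}N+\frac1{10}+\frac{4N}{b^T}.
\]
The last term tends to zero, so $n\ge N/(5T)\ge b^{T/3}$ for large $T$.
\end{proof}

\section{Gaussian Mixtures with Dependent Labels}\label{sec:gauss}

This section proves Theorem~\ref{thm:gauss}. A discretized observation in $\R^d$ takes exponentially many values, so we read it one coordinate at a time. Reflection in time provides no forks in the middle of an observation. At those levels we replace the $L^2$ norm by another stable norm that we can estimate.

\subsection{Discretization}

We call $\mu(S_t)$ the \emph{component} at time $t$. For each observation $X_t$, draw an independent $N_t\sim N(0,I)$ and form $(X_t+N_t,X_t-N_t)\in\R^{2d}$. This standard splitting is also used in~\cite{TH26}. Given the component, the two halves are independent with law $N(\mu(S_t),2I)$.

Divide $\R$ into cells of length $\Delta=\eps/(8dT)$. The density of a Gaussian of variance $2$ has total variation less than $1$ as a function. So replacing each scalar by a uniform point of its cell changes the law of $T$ observations by at most $2dT\Delta=\eps/4$.

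For each coordinate, keep the cells that are hit by $n_1$ independent draws of that coordinate, and merge all other cells into one exceptional letter. For any $\alpha>0$, all but $\alpha$ of the mass of a coordinate lies in $O(k/(\alpha\Delta))$ cells. The expected exceptional mass is therefore at most $\alpha+O(k/(\alpha\Delta n_1))$. We take $n_1=\poly(k,d,T,1/\eps)$, so that with probability $0.99$ over this step, $T$ observations contain an exceptional letter with probability at most $\eps/4$.

Each observation is now a \emph{block} of $2d$ letters from an alphabet of size $m=n_1+1$. These letters are independent given the component. It suffices to learn the law of $T$ blocks to error $\eps/2$. Indeed, we can then sample a word, replace each ordinary letter by a uniform point of its cell and each exceptional letter by $0$, and average the two halves of each block.

\subsection{Spanning Tests for a Partial Block}

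For a word $y$ within a block, let $O_y$ be its probability as a function of the component. For a test $e$, put $O_e=\sum_ye(y)O_y$. Given $\sigma\in(0,1/k)$, call a component \emph{heavy} if its probability is at least $\sigma$. Let $\|\cdot\|_\infty$ be the maximum absolute value over the heavy components.

\begin{lemma}\label{lem:block}
There is $N\le\poly(k,m,d,\log(1/\sigma))$ such that the following holds. With $\poly(k,m,d,1/\sigma)$ samples and time, and with probability $0.99$, we can compute for every final segment of a block a list $E$ of at most $N$ tests such that, for some coefficients $c_e(y)$,
\[
O_y=\sum_{e\in E}c_e(y)O_e+r_y,\qquad\sum_{y,e}|c_e(y)|\le N,\qquad\sum_y\|r_y\|_\infty\le\sigma .
\]
\end{lemma}
\begin{proof}
Read the first half of a block backwards, and let $Z_t$ be the component for all $t\ge1$. The second half supplies forks. By Lemma~\ref{lem:finite}, the finite-dimensional case of Theorem~\ref{thm:main} applies with $K=D=k$ and any accuracy $\eps'$. Here $\beta(y)=O_y$ and $a_e=O_e$.

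Use the coefficients from~\eqref{eq:span} on $G_t$, and zero coefficients elsewhere. On $G_t$, use the bound $\|\cdot\|_\infty\le\|\cdot\|/\sqrt\sigma$. Outside it, $\sum_{y\notin G_t}\|O_y\|_\infty\le2\eps'/\sigma$. For each final segment of a half, we thus get total error $\sigma_0\le(k+2)\eps'/\sigma$. The list size and the sum of the absolute coefficients are at most $N_0=\poly(k,m,d,\log(1/\eps'))$. The same tests work for both halves.

Any other final segment of a block consists of a final segment $y$ of the first half and the whole second half $y'$. We have $O_{yy'}=O_yO_{y'}$, and we multiply the two expansions. The list size and coefficient sum become at most $N_0^2$. The error is $r_yO_{y'}+(\sum_ec_e(y)O_e)r_{y'}$, whose norms sum to at most $(k+N_0)\sigma_0$. A suitable $\eps'=1/\poly(k,m,d,1/\sigma)$ makes this at most $\sigma$.
\end{proof}

\subsection{Changing the Norm}

For the analysis, modify $\mu$ by reassigning every light component to a fixed heavy one. This changes the law of $2T+1$ observations by at most $(2T+1)k\sigma$. In this subsection we work with the modified model, in which multiplication by $r_y$ has operator norm at most $\|r_y\|_\infty$.

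The levels are $i=0,\dots,2dT$, and we take $Z_i=S_{\lfloor i/(2d)\rfloor+1}$ for $i\ge1$. Each letter acts by multiplication by its function $O_x$, followed by $P$ if the letter ends a block.

Inequality~\eqref{eq:chi} holds with $\chi=k$ for any segment of a block: take $\rho$ to be the average of its laws under the components, restricted to its support. So Lemma~\ref{lem:width} applies to whole blocks, with $r=\chi=k$ and $g=k^{-1/2}$. A partial block at either end of a word costs a factor of at most $\sqrt k$ in (S2), (S3) and the width error. To obtain $V_i$ inside a block, we multiply $V$ by the indicators of the components, which costs a factor $k$ in dimension. In the $L^2$ norms, the realization is therefore $K_1$-stable with $K_1=\poly(k)$, and has width $(\poly(k/\eta),\eta)$ for every $\eta\in(0,1)$.

At a level $i$ inside a block, let $E_i$ be the list from Lemma~\ref{lem:block} for the rest of that block, and put $A_e=PO_e$. Define an equivalent Hilbert norm by
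\[
\nn v^2=\sum_{e\in E_i}\|A_ev\|^2+\sigma^2\|v\|^2 .
\]
At multiples of $2d$ keep the norm $\nn v=\|v\|$. There we regard the rest of the block as empty, with $E_i=\{1\}$ and $A_e=I$.

\begin{lemma}\label{lem:renorm}
In the new norms, the realization is $\poly(k,N)$-stable. It has width $(\poly(kN/\eta),\eta)$ for every $\eta\in(0,1)$.
\end{lemma}
\begin{proof}
We have $\sigma\|v\|\le\nn v\le(N+1)\|v\|$. The upper bound gives (S2) and the claim about width. Let $y$ range over the completions of the current block. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:complete}
\|A_yv\|\le\kappa(y)\nn v,\qquad\text{where}\qquad\sum_y\kappa(y)\le N+1 .
\end{equation}
Indeed, we can take $\kappa(y)=\sum_e|c_e(y)|+\|r_y\|_\infty/\sigma$ inside a block, and $\kappa(\emptyset)=1$ at a boundary. Since $\E_\pi[v]=\sum_y\E_\pi[A_yv]$, this gives (S1).

It remains to prove (S3). A functional of norm at most $1$ at level $i$ has the form
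\[
\psi(v)=\sum_{e\in E_i}\langle\psi_e,A_ev\rangle+\sigma\langle\psi_0,v\rangle,\qquad\|\psi_e\|,\|\psi_0\|\le1 .
\]
We must bound the sum over $h$ of the norms of $\psi\circ A_h$ at a level $u\le i$. All inner products and adjoints below are those of $L^2$. The last term of $\psi$ contributes at most $\sum_h\|A_h^*\psi_0\|\le K_1$.

For the term indexed by $e$, expand $A_e=\sum_ye(y)A_y$. Write $hy=y'h'$, where $y'$ completes the block at level $u$ and $h'$ consists of whole blocks. By~\eqref{eq:complete}, the functional $v\mapsto\langle\psi_e,A_{h'}A_{y'}v\rangle$ has norm at most $\kappa(y')\|A_{h'}^*\psi_e\|$. These bounds sum to at most $(N+1)K_1$. So (S3) holds with constant $(N^2+N+1)K_1$.
\end{proof}

\subsection{Putting It Together}

Apply Theorem~\ref{thm:main}, with accuracy $\eps/4$, to the realization of Lemma~\ref{lem:renorm}. The tolerance $\tau$ that it needs satisfies
\[
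1/\tau\le\poly(k,d,T,1/\eps,\log(1/\sigma)).
\]
The new inner product of $a_f$ and $a_{f'}$ is within $\sigma^2$ of $\sum_{e\in E_i}\langle a_{f\cdot e},a_{f'\cdot e}\rangle$. These are $L^2$ inner products at a block boundary. There, the blocks of $(X_1,\dots,X_t)$ and of $(X_{2t+1},\dots,X_{t+2})$ form a fork. Drawing the data from the true model rather than the modified one adds a bias of $O(NTk\sigma)$.

Both $N$ and $1/\tau$ depend only polylogarithmically on $1/\sigma$. So we can choose $\sigma=1/\poly(k,d,T,1/\eps)$ such that the total bias is at most $\tau/2$ and $Tk\sigma\le\eps/4$. Polynomially many trajectories then simulate the oracle. The output is within $\eps/4$ of the modified law of $T$ blocks, and hence within $\eps/2$ of the true one. This proves Theorem~\ref{thm:gauss}. \qed

\section{Prediction from a Single Trajectory}\label{sec:predict}

\subsection{Setup}

Here the hidden chain has $k$ states, and $\pi_iP_{ij}=\pi_jP_{ji}$ for some positive distribution $\pi$. The initial state is arbitrary, and the trajectory may never come close to $\pi$. We will learn the process relative to the states that it actually visits.

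For a distribution $\rho$ on the states, let $p_\rho$ be the law of $T$ observations when $S_1\sim\rho$. For a state $s$, define $p_s$ in the same way.

\subsection{Learning Relative to the Occupation Measure}

\begin{lemma}\label{lem:occupation}
There is $n_0=\poly(k,m,T,1/\nu)$ such that the following holds for every $n\ge n_0$. Let $\rho$ be the empirical distribution of $S_1,\dots,S_{n-2T}$. Given random access to $X_1,\dots,X_n$, we can compute in time $\poly(k,m,T,1/\nu)$ a distribution $q$ that satisfies $\dtv(q,p_\rho)\le\nu$ with probability $1-\nu$.
\end{lemma}
\begin{proof}
For the chain started from $\rho$, take $Z_t=S_{t+1}$. By Lemma~\ref{lem:finite}, Theorem~\ref{thm:main} applies with $K=D=k$, accuracy $\nu$ and failure probability $\nu/3$. Let $\tau$ be its tolerance, and let $Q$ bound its number of queries.

We answer a query by sampling windows $X_i,\dots,X_{i+2T}$, with $i$ uniform in $[n-2T]$. We average the reflected statistic used for Theorem~\ref{thm:upper}, and round to a multiple of $\tau/4$. If the algorithm aborts, we output the uniform distribution. We must show that the answers are accurate for the realization started from $\rho$.

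\emph{Concentration.} Each query is a deterministic function of the earlier answers, since the algorithm's coins only decide when it stops. So the queries belong to a fixed set of size $Q\cdot O(1/\tau)^{2Q}$.

Fix a function of a window with values in $[-1,1]$, and subtract its conditional mean given the first state of the window. Within each residue class of $i$ modulo $2T+1$, the resulting terms are martingale differences. Put $\tau'=\tau/(20k^2T)$. By Azuma's inequality and a union bound, the following holds with probability $1-\nu/3$ once $n$ is a large enough polynomial. For every possible query, the average over all windows is within $\tau'$ of its mean under the chain started from $\rho$. The same is true of the functions $\one\{S_{i+1}=s\}$, and this gives
\[
\gamma:=\|\rho P-\rho\|_1\le k\tau'+2/(n-2T)\le2k\tau' .
\]

\emph{Approximate reversibility.} Order the states so that $\rho_i/\pi_i$ is non-increasing. For $i<j$, the net flow
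\[
\rho_iP_{ij}-\rho_jP_{ji}=\pi_iP_{ij}(\rho_i/\pi_i-\rho_j/\pi_j)
\]
is non-negative. The net flow out of an initial segment $I$ is $\rho(I)-(\rho P)(I)\le\gamma/2$. Every pair of states is separated by one of the $k-1$ proper initial segments. Hence $\sum_{i,j}|\rho_iP_{ij}-\rho_jP_{ji}|\le k\gamma$.

Now consider the law on paths of $t$ steps in which one position is drawn from $\rho$, and the chain runs outward from it in both directions. Moving that position by one changes the law by at most $k\gamma$ in $\ell_1$. So when $S_1\sim\rho$, the law of $(S_{t+1},S_t,\dots,S_1)$ is within $tk\gamma$ of that of a forward path started from $\rho$. The law of $(S_{t+1},\dots,S_{2t+1})$ is within $t\gamma$ of the same law. Consequently,
\[
\langle a_f,a_{f'}\rangle=\E[a_f(S_{t+1})f'(X_1,\dots,X_t)]
\]
differs by at most $2Tk\gamma\le\tau/5$ from $\E[a_f(S_{t+1})f'(X_{2t+1},\dots,X_{t+2})]$, which is the mean of the reflected statistic.

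With polynomially many sampled windows, all sampling errors are at most $\tau/4$ with probability $1-\nu/3$. Together with rounding, the total error of each answer is then below $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:predict}}

We use the short-memory principle of~\cite{SKLV18}: ignorance of the state at the start of a block costs only logarithmically many bits. Set
\[
\Delta=T\log m+1,\qquad\alpha=\eps/(8k\Delta),\qquad\nu=\alpha/(3\Delta),
\]
where $T=O(\eps^{-1}\log(km/\eps))$ is chosen so that $\log(4/\alpha)+1\le\eps T/2$.

Divide time into blocks of length $T$. Before each block, run Lemma~\ref{lem:occupation} on all observations so far. If there are fewer than $n_0$ of them, let $q$ be uniform. Within the block, predict using the conditional probabilities of $\bar q$, the average of $q$ and the uniform distribution.

Let $s$ be the first state of the block. By the chain rule and the convexity of $\dkl$, the expected total error on the block is at most $\E\,\dkl(p_s\|\bar q)$. This divergence is always at most $\Delta$.

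Suppose that the learner succeeded and that $\rho(s)\ge\alpha$, so that $p_s\le p_\rho/\alpha$. The set $\{q<p_\rho/2\}$ has $p_\rho$-mass at most $2\nu$, and hence $p_s$-mass at most $2\nu/\alpha$. Outside it, $p_s/\bar q\le4/\alpha$. So $\dkl(p_s\|\bar q)\le\log(4/\alpha)+2\nu\Delta/\alpha$. Failure of the learner adds at most $\nu\Delta$ in expectation.

It remains to count the blocks with $\rho(s)<\alpha$. At the $j$-th block that starts in state $s$, the measure $\rho$ already counts at least $j-3$ visits to $s$. So up to time $n$ there are at most $\alpha n+3$ such blocks for each state. The total expected error is therefore at most
\[
(n_0+1)\Delta+k(\alpha n+3)\Delta+(n/T+1)(\log(4/\alpha)+1)\le\tfrac58\eps n+\poly(k,m,1/\eps).
\]
This is at most $\eps n$ once $n\ge\poly(k,m,1/\eps)$. \qed

\end{document}
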